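\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{titlesec}

\newtheorem{Def}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\title{The price of exhausting the level:\\
Query lower bounds for the partitioning principle\\ with weighted parametric tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simultaneous confidence bounds based on Bonferroni tests with monotone weights can be computed efficiently. Brannath and Kluge (2026) ask for general and efficient algorithms when the local tests use the joint distribution to exhaust the level. We give a negative answer for algorithms that access the weights only by evaluating them. We consider $m$ normal estimates with known non-singular correlation matrix, and monotone Lipschitz weights that are bounded away from zero and vary only on a fixed cube. Bonferroni tests then require $O(\log(1/\eps))$ evaluations for precision $\eps$. For every $m\ge3$ and every such correlation matrix, the usual weighted parametric test requires order $\eps^{-(m-2)}$ evaluations in the worst case, and we give an algorithm of this order. For $m\ge4$ positively equicorrelated estimates, the difficulty persists under every smooth level-exhaustive choice of critical values that responds strictly to the weights and gives Dunnett's test at equal weights. No such choice preserves weak uniform-consonance. The exponent is at least $m-2$ if the hypotheses are treated symmetrically, and at least $m-o(m)$ otherwise. For the closed weighted parametric test with positive correlations, deciding on one hypothesis can require $2^{m-2}$ evaluations.
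\end{abstract}

\section{Introduction}

The closed testing principle \citep{marcus} asks for exponentially many local tests, and the partitioning principle \citep{stefansson,finner} may ask for a continuum of them. Their use therefore depends on shortcuts. \citet{hommel} showed that at most $m$ local tests suffice for $m$ hypotheses if Bonferroni tests with monotone weights are used. \citet{BK} carried this over to simultaneous confidence intervals (SCI). They introduced weak uniform-consonance and gave a convergent projection algorithm for continuous monotone weights, which extends earlier algorithms for informative SCI \citep{BS,BKS,KB}. In their discussion they ask for general and efficient algorithms for local tests that exhaust the level by using the joint distribution of the test statistics.

The standard tests of this kind multiply all Bonferroni levels by a common factor \citep{westfall,bretz,xi}. It is known that this can destroy the monotonicity behind the shortcut; see \citet{bretz}, \citet[Section~4]{xi} and, for SCI, the discussion in \citet{BK}. Shortcuts survive in special cases, such as Holm-type weights \citep{xie} or exchangeable local tests \citep{dobriban}. The negative observations concern one shortcut and one way of exhausting the level. They leave room for a better algorithm and for better critical values. The second hope is well founded: for independent statistics, the weighted version of the test of \citet{sidak} is both exhaustive and monotone. We are not aware of an earlier lower bound that addresses either possibility.

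In this paper we determine how far the efficiency of the Bonferroni case extends. We work with normal estimates and count evaluations of an otherwise unknown monotone weight function, under the regularity conditions of Section~\ref{sec:setting}. For the standard test and $m\ge3$, the worst-case cost of precision $\eps$ has exact order $\eps^{-(m-2)}$. Hence the best algorithm saves just two dimensions over a search through a full grid. We then turn to the balanced many-to-one model of \citet{dunnett} with $m\ge4$ and show that it has no counterpart of \v{S}id\'ak's test. For every smooth level-exhaustive rule that responds strictly to the weights and treats equal weights equally, computing one confidence bound is as hard as maximizing an arbitrary Lipschitz function of $m-o(m)$ variables. For symmetric rules the number of variables is $m-2$.

Section~\ref{sec:setting} introduces the local tests and the measure of cost. Section~\ref{sec:closed} treats binary parameters, that is, closed tests. Section~\ref{sec:lower} contains the lower bounds for continuous parameters and Section~\ref{sec:algo} the matching algorithm. We close with a discussion of the scope of the results. All proofs are given in the Appendix.

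\section{Weighted local tests and the cost of their projection}\label{sec:setting}

Let $I=\{1,\dots,m\}$, $\alpha\in(0,1)$ and $X\sim N_m(\theta,\Sigma)$, where $\theta\in\R^m$ and $\Sigma=(\rho_{ij})$ is a known non-singular correlation matrix. The marginal p-values are $p_i(\theta_i)=1-\Phi(X_i-\theta_i)$. We write $F$ for the distribution function of $Z\sim N_m(0,\Sigma)$, $\phi=\Phi'$ and $z_a=\Phi^{-1}(1-a)$. Inequalities between vectors hold in each component, $\|\cdot\|$ is the maximum norm, and $e_1,\dots,e_m$ are the unit vectors.

\subsection{Calibrations}

As in \citet{bretz}, we separate the choice of weights from the rule that turns them into a test. Let $\Delta$ be the set of positive vectors $v$ with $\sum_iv_i=1$, let $v^*=(1/m,\dots,1/m)$, and let $\nabla_{ij}$ denote the derivative in direction $e_i-e_j$.

\begin{Def}\label{def:cal}
A `calibration' is an infinitely differentiable map $c:\Delta\to\R^m$ with $F(c(v))\ge1-\alpha$ and
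\begin{align}\label{eq:resp}
\nabla_{ij}c_i(v)<0\qquad\text{for all }i\ne j\text{ and }v\in\Delta .
\end{align}
It is `level-exhaustive' if $F(c(v))=1-\alpha$ for all $v$. It is `symmetric' if permuting the weights permutes the critical values in the same way, and `centred' if $c_1(v^*)=\dots=c_m(v^*)$.
\end{Def}

Condition \eqref{eq:resp} says that a critical value falls when its hypothesis receives weight from another one. It excludes rules that ignore the weights, like the single-step Dunnett test. Integration along a segment gives
\begin{align}\label{eq:own}
v'_j\ge v_j\text{ for all }j\ne i\quad\Longrightarrow\quad c_i(v')\ge c_i(v).
\end{align}

The Bonferroni calibration is $c_i(v)=z_{\alpha v_i}$. For independent estimates, the \v{S}id\'ak calibration $c_i(v)=\Phi^{-1}((1-\alpha)^{v_i})$ is level-exhaustive. The usual weighted parametric test uses what we call the \emph{proportional calibration}. With $G(a)=1-F(z_{a_1},\dots,z_{a_m})$ it is given by
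\begin{align}\label{eq:prop}
c_i(v)=z_{a_i(v)},\qquad a(v)=\kappa(v)\,v,\qquad G(a(v))=\alpha .
\end{align}
Here $\alpha v_i\le a_i(v)\le\alpha$. The partial derivatives of $G$ are
\[
\pi_j=\PP\big(Z_l\le z_{a_l}\text{ for all }l\ne j\mid Z_j=z_{a_j}\big)\in(0,1].
\]
Since $F$ is real-analytic, so is $\kappa$ by the implicit function theorem. Reading \eqref{eq:prop} on the whole positive orthant, we obtain
\begin{align}\label{eq:jac}
-\frac{\partial c_k}{\partial v_j}=\frac{\kappa}{\phi(c_k)}\Big(\mathbf 1_{\{j=k\}}-\frac{v_k\pi_j}{\sum_lv_l\pi_l}\Big).
\end{align}
This is positive for $j=k$ and negative otherwise, so \eqref{eq:resp} holds.

\subsection{Weights and number of evaluations}

Let $\bar\theta$ denote $\theta$ with all components truncated to $[-1,1]$. We consider the class $\W$ of all $w:\R^m\to\Delta$ such that
\begin{itemize}
\item[(i)] $w_i$ is non-decreasing in $\theta_j$ for all $j\ne i$, and hence non-increasing in $\theta_i$;
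\item[(ii)] $w_i(\theta)\ge1/(2m)$, $\|w(\theta)-w(\theta')\|\le\|\theta-\theta'\|$ and $w(\theta)=w(\bar\theta)$ for all $i,\theta,\theta'$.
\end{itemize}
Property (i) is the monotonicity condition of \citet[Section~6]{BK}. Property (ii) rules out difficulties caused by tiny weights, steep weights or an unbounded search region. Our lower bounds hold all the more without it.

The local test rejects $\theta$ if $X_i-\theta_i\ge c_i(w(\theta))$ for some $i$. The confidence set and its projection are therefore
\begin{align}\label{eq:C}
C=\{\theta:g_i(\theta)>0\text{ for all }i\},\qquad L_i=\inf_{\theta\in C}\theta_i,\qquad\text{where }\ g_i(\theta)=\theta_i-X_i+c_i(w(\theta)).
\end{align}

An algorithm knows $X$, $\Sigma$, $\alpha$ and $c$. It may evaluate the whole vector $w(\theta)$ at adaptively chosen points and may use random numbers. All other operations, including normal integrals, are free. One evaluation determines the local test at $\theta$, so lower bounds for evaluations also apply to algorithms that proceed by local tests.

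\begin{Def}
Let $N(\eps,X)$ be the smallest number of evaluations with which some algorithm, for every $w\in\W$, returns a vector $\lambda$ that satisfies $\|\lambda-L\|\le\eps$ with probability at least $2/3$. A calibration has `exponent at least $d$' if there are $\gamma,\eps_0>0$ and a non-empty open set $\X\subseteq\R^m$ with
\[
N(\eps,X)\ge\gamma\,\eps^{-d}\qquad\text{for all }X\in\X\text{ and }0<\eps\le\eps_0 .
\]
\end{Def}

The set $\X$ does not depend on $\eps$ and has positive probability under every $\theta$. The following simple fact serves as our benchmark.

\begin{proposition}\label{prop:bonf}
For the Bonferroni calibration, and for the \v{S}id\'ak calibration under independence, $N(\eps,X)=O(\log(1/\eps))$ for every fixed $X$.
\end{proposition}

\section{Lower bound for closed tests}\label{sec:closed}

We start with hypotheses $H_1,\dots,H_m$ and their p-values $p_1,\dots,p_m$. A monotone weighting scheme assigns to each non-empty $J\subseteq I$ positive weights $w_j(J)$, $j\in J$, with sum one, such that $w_j(J')\ge w_j(J)$ for $j\in J'\subseteq J$. We test $H_J=\cap_{j\in J}H_j$ with the proportional calibration of $(Z_j)_{j\in J}$. An evaluation now reveals the weights of one set $J$.

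\begin{theorem}\label{th:closed}
Let $m\ge3$ and $\rho_{1j}>0$ for all $j\ge3$. There is a non-empty open set of p-value vectors on which every deterministic algorithm that decides, for all monotone weighting schemes, whether the closed test rejects $H_1$ needs at least $2^{m-2}$ evaluations in the worst case. With error probability at most $1/3$, a randomized algorithm needs at least $2^{m-2}/3$.
\end{theorem}

Going through all intersections that involve $H_1$ takes $2^{m-1}$ evaluations. So no general exact shortcut saves more than half of the work. The proof in Appendix~\ref{app:closed} constructs a scheme in which, on $2^{m-2}$ intersections, the weight of $H_1$ is strictly monotone while its local level is constant. Strict monotonicity leaves room to lower the level in any one of these intersections without changing the others.

\section{Lower bounds for continuous parameters}\label{sec:lower}

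\noindent\textbf{Example 1 -- Three parameters.} The mechanism is easiest to see for $m=3$. Suppose that moving weight from the third hypothesis to the second \emph{raises} $c_1$. Moving it to the first lowers $c_1$, by \eqref{eq:resp}. Let the weights depend only on $\theta_3$, with $w_3$ slowly decreasing. Every division of the released weight between $w_1$ and $w_2$ satisfies (i). One division keeps $c_1$ constant, and by deviating from it we can make $c_1$ follow any slowly varying function $f(\theta_3)$. If the other two statistics are too small to reject, $L_1$ equals a constant minus the maximum of $f$. Monotonicity of the weights gives no information on where this maximum lies.

\medskip
The question is for how many parameters this can be done at once. For the proportional calibration, the answer is all but the two that receive the weight.

\begin{theorem}\label{th:prop}
For every $m\ge3$, every $\alpha\in(0,1)$ and every non-singular $\Sigma$, the proportional calibration has exponent at least $m-2$.
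\end{theorem}

Theorem~\ref{th:prop} includes independent estimates, for which Proposition~\ref{prop:bonf} shows that another level-exhaustive calibration removes the difficulty. Our main result shows that an arbitrarily small common correlation closes this way out.

Recall from \citet{BK} that the local tests are \emph{weakly uniform-consonant} at $\theta$ if the rejection of all $\theta'\le\theta$ implies, for some $i$, the rejection of all points of
\[
D^{(i)}_\theta=\{\theta':\theta'_i\le\theta_i\text{ and }\theta'_j\ge\theta_j\text{ for all }j\ne i\}.
\]

\begin{theorem}\label{th:dunnett}
Let $m\ge4$, $\alpha\in(0,1)$ and $\rho_{ij}=\rho\in(0,1)$ for all $i\ne j$. Let $c$ be any centred level-exhaustive calibration.
\begin{itemize}
\item[(a)] If $c$ is symmetric, it has exponent at least $m-2$.
\item[(b)] Without symmetry, it has exponent at least
\[
\max\big\{\lceil m/3\rceil-1,\ \ m-1-4m^{2/3}\ln m\big\}.
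\]
\item[(c)] There is a $w\in\W$ for which, on a non-empty open set of data, weak uniform-consonance fails at some point $\theta$.
\end{itemize}
\end{theorem}

The case $\rho=1/2$ is the comparison of $m$ treatments with one control at equal sample sizes. There, `centred' means that equal weights give the ordinary Dunnett test. Every symmetric calibration is centred.

Both theorems rest on the reduction in Appendix~\ref{app:embed}, which extends Example~1 to several critical values. It applies if a few critical values together depend on most of the weights. A calibration might try to escape by letting each $c_k$ depend on only a few weights. In Appendix~\ref{app:cal} we show that this fails. By exhaustiveness, two transfers of weight that affect disjoint sets of critical values give rise to orthogonal functions of the common normal factor. Near $v^*$, the functions from transfers that affect few critical values are close to one space of low dimension. Hence there cannot be many of them.

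\section{Projection algorithm for the proportional calibration}\label{sec:algo}

We now show that the exponent $m-2$ is attained. Let $K$ be a Lipschitz constant of $g=(g_1,\dots,g_m)$ that is valid for all $w\in\W$. It exists because $c$ is smooth on the compact convex set $\{v\in\Delta:\min_iv_i\ge1/(2m)\}$. Let $K'$ be the constant of Lemma~\ref{lem:stab} in Appendix~\ref{app:algo}. Both depend only on $m$, $\alpha$ and $\Sigma$. Put
\[
Q=\times_{i=1}^m\big[X_i-z_{\alpha/(2m)},\ \max\{1,X_i-z_\alpha\}\big].
\]
Algorithm~\ref{alg} is a subdivision method of the kind familiar from Lipschitz optimization (see e.g.\ \citealp{munos}). What is specific to our problem is the rule for discarding cubes. Each $L_k$ is attained at a point where two of the $g_i$ vanish, and any two of these equations determine the two corresponding coordinates in a stable way.

\medskip
\begin{algorithm}[H]
\caption{Projection algorithm for the proportional calibration}\label{alg}
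Start with one cube that contains $Q$, and let $\delta$ be half its side length\;
\Repeat{$(1+KK')\delta\le\eps$}{
Split each kept cube into $2^m$ equal cubes and replace $\delta$ by $\delta/2$\;
Evaluate $w$, and thereby $g$, at the centre $\theta$ of each new cube\;
Keep the cube if $g_i(\theta)\ge-K\delta$ for all $i$ and $g_i(\theta)\le K\delta$ for at least two $i$\;
}
\Return{$\lambda_k=\min\{\theta_k:\theta\text{ is the centre of a kept cube}\}-\delta$ for all $k\in I$.}
\end{algorithm}

\begin{theorem}\label{th:algo}
Let $m\ge3$, let $\Sigma$ be non-singular and let $c$ be the proportional calibration. For every $w\in\W$, Algorithm~\ref{alg} returns $\lambda$ with $\lambda_k\le L_k\le\lambda_k+\eps$ for all $k$. It uses $O(\eps^{-(m-2)})$ evaluations, with a constant that depends only on $m$, $\alpha$, $\Sigma$ and the size of the initial cube.
\end{theorem}

Since $\lambda\le L$, the reported bounds have simultaneous coverage probability at least $1-\alpha$. In the setting of Theorem~\ref{th:dunnett} the proportional calibration is symmetric. Thus $m-2$ is exactly the best exponent that a symmetric level-exhaustive calibration can have.

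\section{Summary and discussion}

For monotone weights in the class $\W$, passing from the Bonferroni test to the usual parametric test changes the worst-case cost of the projection from $O(\log(1/\eps))$ to order $\eps^{-(m-2)}$. In the balanced many-to-one model with $m\ge4$, no symmetric level-exhaustive calibration does better. Giving up symmetry, while keeping Dunnett's test at equal weights, lowers the exponent by at most $o(m)$. An efficient method in this model must therefore leave some level unused, use more about the weights than their monotonicity, accept bounds that need not converge to the projection, or use tests other than those covered by Theorem~\ref{th:dunnett}.

The lower bounds are worst-case statements about weights that are accessed by evaluation. They do not exclude fast algorithms for a particular family, such as the weights generated by a graph. Theorems~\ref{th:prop} and~\ref{th:dunnett} concern $\eps\to0$ for fixed $m$, and their constants may be small. Theorem~\ref{th:closed} involves no such constant. We have not determined whether some non-symmetric calibration has an exponent below $m-2$, nor whether Theorem~\ref{th:dunnett} extends to $m=3$ or to general unbalanced designs.

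\appendix
\titleformat{\section}{\normalfont\large\bfseries}{Appendix \thesection:}{0.5em}{}

\section{Mathematical results for closed tests}\label{app:closed}

\subsection*{Proof of Theorem~\ref{th:closed}}

Let $0<\xi\le\alpha/(4m)$. For $A\subseteq\{3,\dots,m\}$ consider the local levels $a_1=\alpha/2$, $a_2=y_A$, $a_j=\xi$ for $j\in A$ and $a_j=0$ otherwise, where $y_A$ is determined by $G(a)=\alpha$. By the Bonferroni inequality, $y_A\in[\alpha/4,\alpha]$.

Adding an index $j$ to $A$ at fixed $a_2$ increases $G$ by a positive amount. This amount is at most $\PP(Z_j\ge z_\xi,\,Z_1<z_{\alpha/2})$, which is $o(\xi)$ as $\xi\to0$ because $\rho_{1j}>0$. On the other hand,
\[
\partial G/\partial a_2\ge\PP(Z_l\le z_\alpha\text{ for all }l\ne2\mid Z_2=z_{a_2}),
\]
which is bounded away from zero for $a_2\in[\alpha/4,\alpha]$. We can therefore fix $\xi$ such that
\[
0<y_A-y_{A\cup\{j\}}<\xi\qquad\text{for all }A\text{ and all }j\in\{3,\dots,m\}\setminus A .
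\]
Then $\kappa_A=\alpha/2+y_A+\xi|A|\ge\alpha$ is strictly increasing in $A$, while $y_A$ is strictly decreasing.

For $J=\{1,2\}\cup A$ define $w_j(J)=a_j/\kappa_A$. For $J=\{1\}\cup A$ and $J=\{2\}\cup A$ keep the weights $\xi/\kappa_A$ on $A$ and give $(\alpha/2+y_A)/\kappa_A$ to the remaining index. For $J=A$ use equal weights, which exceed $\xi/\kappa_A$. Deleting one index from $J$ never lowers a remaining weight, so the scheme is monotone. All of these inequalities that involve $w_1(J)$ or $w_2(J)$ with $J\supseteq\{1,2\}$ are strict.

By construction, the local level of $H_1$ is $\alpha/2$ in every $J\supseteq\{1,2\}$. In $J=\{1\}\cup A$ it is at least $\alpha(1-\xi|A|/\kappa_A)\ge3\alpha/4$. For each of the $2^{m-2}$ sets $J\supseteq\{1,2\}$, form a modified scheme by moving a small amount from $w_1(J)$ to $w_2(J)$ and changing nothing else. This scheme is still monotone. By \eqref{eq:resp} there is a $\delta>0$ such that, in each modified scheme, the level of $H_1$ in the modified set $J$ is below $\alpha/2-\delta$.

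Let $p_1\in(\alpha/2-\delta,\alpha/2)$ and $p_j>\alpha$ for $j\ne1$. The original scheme rejects $H_1$ and every modified scheme retains it. A deterministic algorithm that is run on the original scheme must therefore evaluate every $J\supseteq\{1,2\}$. For a randomized algorithm, use the same random numbers on the original and a modified scheme. The two runs agree unless $J$ is evaluated, and their rejection probabilities differ by at least $1/3$. Hence each $J$ is evaluated with probability at least $1/3$ on the original scheme. Summing over $J$ completes the proof.\qed

\section{Reduction from Lipschitz optimization}\label{app:embed}

Let $c$ be any calibration. Extend it to the positive orthant by $c(v)=c(v/\sum_iv_i)$ and put $\Gamma_{kj}=-\partial c_k/\partial v_j$. Then $\nabla_{ij}c_k=\Gamma_{kj}-\Gamma_{ki}$, and \eqref{eq:resp} reads $\Gamma_{kk}>\Gamma_{kj}$ for $j\ne k$.

We call a non-empty, relatively open set $U\subseteq\{v\in\Delta:\min_iv_i>1/(2m)\}$ \emph{regular} if each difference $\Gamma_{kj}-\Gamma_{ki}$ has constant sign (positive, negative or zero) on $U$. Every non-empty open subset of $\{v\in\Delta:\min_iv_i>1/(2m)\}$ contains a regular set. Indeed, each of these finitely many continuous functions either vanishes on the current open set or has a strict sign on a smaller one.

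\begin{Def}\label{def:adm}
Let $S=(k_1,\dots,k_s)$ be a sequence of distinct indices, let $r\in I\setminus S$, and let $T\subseteq I\setminus(S\cup\{r\})$ be non-empty. We call $(S,r,T)$ `admissible' if there is a regular set on which, for each $j\in T$, the sequence
\[
\Gamma_{k_1j}-\Gamma_{k_1r},\ \dots,\ \Gamma_{k_sj}-\Gamma_{k_sr}
\]
has a non-zero term and its first non-zero term is positive.
\end{Def}

\begin{lemma}\label{lem:embed}
Let $(S,r,T)$ be admissible. There are $\beta>0$, a non-empty open set $\X$ and an affine function $M(X)$ with the following property. For each smooth $f:[-1,1]^T\to\R$ with $|f|\le\beta$ and $|\partial_jf|\le\beta$ for all $j\in T$, there is a $w^f\in\W$ such that
\[
L_{k_1}=M(X)-\max f\qquad\text{for all }X\in\X .
\]
The value $w^f(\theta)$ depends on $f$ only through the number $f(\bar\theta_T)$.
\end{lemma}

\begin{proof}
We number the indices so that $k_1=1$, and put $S'=S\setminus\{1\}$.

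\emph{Choice of constants.} Fix $v^0$ in the regular set $U$ of Definition~\ref{def:adm}. By \eqref{eq:resp} we can choose numbers $b_k$, $k\in S'$, such that
\[
\max\{0,\Gamma_{1r}-\Gamma_{1k}\}<b_k<\Gamma_{11}-\Gamma_{1k}\qquad\text{at }v^0 .
\]
Choose $\delta\in(0,1)$ so that $B=\{v:\sum_iv_i=1,\ \|v-v^0\|\le2\delta\}$ lies in $U$, these inequalities hold on $B$, and $\|c(v)-c(v^0)\|\le1/4$ on $B$. For $\eta\in(0,1)$ put
\[
y_{k_t}=\eta^{t-1},\qquad \ell(v)=\sum_{k\in S}y_k\{c_k(v^0)-c_k(v)\},\qquad \ell_j=\frac{\partial\ell}{\partial v_j}=\sum_{k\in S}y_k\Gamma_{kj}.
\]
As $\eta\to0$, $\ell_j\to\Gamma_{1j}$ uniformly on $B$. Hence there is a $\mu>0$ such that, for all small $\eta$, we have on $B$
\begin{align}\label{eq:ineq}
\ell_1-\ell_j\ge\mu\ \ (j\ne1),\qquad \ell_r-\ell_k<b_k<\ell_1-\ell_k\ \ (k\in S'),\qquad \ell_j>\ell_r\ \ (j\in T).
\end{align}
The last inequality uses admissibility: the lowest non-vanishing coefficient of $\ell_j-\ell_r$, as a polynomial in $\eta$, is positive on the compact set $B$.

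\emph{The weights.} Let $\tau_j=\eta$ for $j\in T$ and $\tau_k=y_k/b_k$ for $k\in S'$. All these numbers are $O(\eta)$, so we may assume that their sum is at most $\delta$. For $\theta\in[-1,1]^m$ set
\begin{align}\label{eq:wf}
w^f(\theta)=v^0+\sum_{j\in S'\cup T}\tau_j\theta_j(e_r-e_j)+u(\theta)(e_1-e_r),
\end{align}
where $u(\theta)\in(-\delta,\delta)$ solves
\begin{align}\label{eq:u}
\ell(w^f(\theta))=\sum_{k\in S'}y_k\theta_k-f(\theta_T).
\end{align}
For $|u|\le\delta$ the point \eqref{eq:wf} lies in $B$, and the left side of \eqref{eq:u} has slope at least $\mu$ in $u$. If $|f|\le\eta$, both sides are $O(\eta)$ at $u=0$, uniformly in $\theta$ and $f$. We can thus fix $\eta$ so small that the solution exists and is unique. It is smooth by the implicit function theorem. Now choose $\beta\in(0,\eta]$ with
\[
\beta\le\eta\min\{\ell_j-\ell_r,\ \ell_1-\ell_j\}\qquad\text{on }B\text{ for all }j\in T,
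\]
and extend the weights to $\R^m$ by $w^f(\theta)=w^f(\bar\theta)$. They depend only on the coordinates in $S'\cup T$. Differentiating \eqref{eq:u} gives
\[
\partial_ju=\tau_j\,\frac{\ell_j-\ell_r+b_j}{\ell_1-\ell_r}\quad(j\in S'),\qquad
\partial_ju=\tau_j\,\frac{\ell_j-\ell_r-\partial_jf/\eta}{\ell_1-\ell_r}\quad(j\in T).
\]
By \eqref{eq:ineq} and the choice of $\beta$, we have $0\le\partial_ju\le\tau_j$ in both cases. Since
\[
\partial_jw^f=-\tau_je_j+(\partial_ju)\,e_1+(\tau_j-\partial_ju)\,e_r ,
\]
the weights are monotone and have Lipschitz constant at most $\sum_j\tau_j\le1$. Their values lie in $U$. Thus $w^f\in\W$.

\emph{The projection.} Put $x_i=X_i-c_i(v^0)$, $M(X)=\sum_{k\in S}y_kx_k$ and
\[
\X=\{X:|x_k|<1/4\text{ for }k\in S,\ \ x_j<-2\text{ for }j\notin S\}.
\]
Write $g_i(\theta)=\theta_i-q_i(\theta)$, so that $q_i(\theta)=q_i(\bar\theta)$. For $X\in\X$ and all $\theta$,
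\begin{align}\label{eq:q}
|q_k(\theta)|<1/2\quad(k\in S),\qquad q_j(\theta)<-1\quad(j\notin S).
\end{align}
Equation \eqref{eq:u} and $y_1=1$ give the identity
\begin{align}\label{eq:identity}
\sum_{k\in S}y_kg_k(\theta)=\theta_1-M(X)+f(\theta_T)\qquad\text{for }\theta\in[-1,1]^m .
\end{align}
If $\theta\in C$, then \eqref{eq:q} gives $\theta_k>-1/2$ and $g_k(\bar\theta)>0$ for all $k\in S$. Therefore
\begin{align}\label{eq:inC}
\theta\in C\quad\Longrightarrow\quad\theta_1\ge\bar\theta_1>M(X)-f(\bar\theta_T).
\end{align}
Conversely, let $\theta_T$ maximize $f$, let $\theta_j=0$ for $j\notin S\cup T$, and let $0<\sigma<1/2$. By \eqref{eq:q} and Brouwer's theorem there is a $\theta_S\in[-1,1]^S$ with $\theta_k=q_k(\theta)+\sigma$ for all $k\in S$. This point lies in $C$, and \eqref{eq:identity} gives $\theta_1=M(X)-\max f+\sigma\sum_ky_k$. Letting $\sigma\to0$ proves the formula for $L_1$.
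\end{proof}

The first part of the next lemma applies the classical argument of hiding a bump in one of many cells (see e.g.\ \citealp{NY}).

\begin{lemma}\label{lem:bump}
If $(S,r,T)$ is admissible, then $c$ has exponent at least $|T|$. Moreover, there is a $w\in\W$ for which weak uniform-consonance fails at some point whenever $X\in\X$.
\end{lemma}

\begin{proof}
Let again $k_1=1$, and let $d=|T|$. Fix a smooth $\chi:\R^T\to[0,1]$ with support in $(-1,1)^T$, $\chi(0)=1$ and $|\partial_j\chi|\le2$. For $\eps\le\beta/6$ put $n=\lfloor\beta/(6\eps)\rfloor$ and divide $[-1,1]^T$ into $n^d$ equal cubes. For each centre $t$, Lemma~\ref{lem:embed} applies to $f_t=3\eps\,\chi(n(\cdot-t))$ and gives $L_1=M(X)-3\eps$. For $f=0$ it gives $L_1=M(X)$.

For a correct algorithm, the event $\lambda_1\ge M(X)-\eps$ has probability at least $2/3$ under $w^0$ and at most $1/3$ under $w^{f_t}$. With the same random numbers, the two runs agree unless they evaluate a point $\theta$ with $\bar\theta_T$ in the open cube around $t$. Under $w^0$, each of these disjoint cubes is therefore hit with probability at least $1/3$. This shows that
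\[
N(\eps,X)\ge\frac{n^d}3\ge\frac13\Big(\frac{\beta}{12\eps}\Big)^d .
\]

For the second statement fix one $f=f_t$. The proof of Lemma~\ref{lem:embed} provides a $\theta^*\in C\cap[-1,1]^m$ with $\theta^*_1<M(X)$. Let $\theta$ equal $\theta^*$ outside $T$ and $-1$ on $T$. Since $f(-1,\dots,-1)=0$, all $\theta'\le\theta$ are rejected by \eqref{eq:inC}. For $i\notin T$, the set $D^{(i)}_\theta$ contains $\theta^*$. For $i\in T$, it contains the point with $i$-th component $-1$ and all other components $1$, which lies in $C$ by \eqref{eq:q}. So every $D^{(i)}_\theta$ meets $C$.
\end{proof}

\section{Mathematical results for level-exhaustive calibrations}\label{app:cal}

By Lemma~\ref{lem:bump}, it remains to find admissible triples with a large set $T$. If $\Gamma_{12},\dots,\Gamma_{1m}$ are pairwise different on a regular set, we can take $S=(1)$, let $r$ be the index of the smallest of them, and let $T$ consist of the other $m-2$ indices.

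\subsection*{Proof of Theorem~\ref{th:prop}}

Let $U$ be regular and suppose that $\Gamma_{1i}=\Gamma_{1j}$ on $U$ for some $2\le i<j$. By \eqref{eq:jac}, $\pi_i=\pi_j$ on $U$, and by analyticity on all of $\Delta$. Let $v\to\frac23e_i+\frac13e_j$ along a sequence on which $\kappa(v)\in[\alpha,m\alpha]$ converges. Then $c_i$ and $c_j$ have finite limits $t_i<t_j$, while all other critical values tend to infinity. Consequently
\[
\pi_i\to\Phi\bigg(\frac{t_j-\rho_{ij}t_i}{(1-\rho_{ij}^2)^{1/2}}\bigg),\qquad
\pi_j\to\Phi\bigg(\frac{t_i-\rho_{ij}t_j}{(1-\rho_{ij}^2)^{1/2}}\bigg).
\]
The numerators differ by $(1+\rho_{ij})(t_j-t_i)>0$, a contradiction. Hence $\Gamma_{12},\dots,\Gamma_{1m}$ are pairwise different on $U$.\qed

\subsection*{Orthogonality in the many-to-one model}

We now work under the assumptions of Theorem~\ref{th:dunnett} and write $c(v^*)=(c^*,\dots,c^*)$. For $x,z\in\R$ and $c\in\R^m$ define
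\[
P(x,z)=\Phi\Big(\frac{x-\sqrt\rho\,z}{\sqrt{1-\rho}}\Big),\qquad h(x,z)=\partial_x\log P(x,z),\qquad
\langle f,f'\rangle_c=\int ff'\prod_{k=1}^mP(c_k,z)\,\phi(z)\,dz .
\]
We abbreviate $h_k=h(c_k,\cdot)$ and denote partial derivatives of $F$ by subscripts. Conditioning on the common factor gives $F(c)=\langle1,1\rangle_c$. Hence $F_k=\langle h_k,1\rangle_c$, and $F_{kl}=\langle h_k,h_l\rangle_c$ for $k\ne l$. For $c=c(v)$ put
\[
u_{ij}=\sum_k(\nabla_{ij}c_k)\,h_k .
\]
Differentiating $F(c(v))=1-\alpha$ once and twice yields $\langle u_{ij},1\rangle_c=0$ and
\begin{align}\label{eq:second}
\langle u_{ij},u_{i'j'}\rangle_c=\sum_k\Big[\big(\langle h_k,h_k\rangle_c-F_{kk}\big)(\nabla_{ij}c_k)(\nabla_{i'j'}c_k)-F_k\,\nabla_{ij}\nabla_{i'j'}c_k\Big].
\end{align}

\begin{lemma}\label{lem:dd}
The functions $h^{(n)}=\partial_x^nh(c^*,\cdot)$, $n\ge0$, are linearly independent. If distinct nodes $x_0,\dots,x_n$ tend to $c^*$, the divided difference $h[x_0,\dots,x_n]$ of $h$ in its first argument tends to $h^{(n)}/n!$ pointwise and is bounded by a fixed polynomial in $|z|$.
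\end{lemma}

\begin{proof}
The function $H=\phi/\Phi$ satisfies $H'=-(x+H)H$. By induction, $H^{(n)}=H\cdot R_n(x,H)$ for a polynomial $R_n$ such that $R_n(x,0)$ has leading term $(-x)^n$. As $x\to\infty$, $H$ decays faster than every power, so $H^{(n)}/H\sim(-x)^n$. Thus the $H^{(n)}$ are linearly independent. Because $\rho>0$, the $h^{(n)}$ are non-zero multiples of these functions after one invertible affine change of variable. Since $H(x)=O(1+|x|)$, each $H^{(n)}$ grows at most polynomially. The second statement now follows from the mean value theorem for divided differences.
\end{proof}

By dominated convergence, inner products of such divided differences converge to those of their limits when also $c\to c(v^*)$.

\begin{lemma}\label{lem:orth}
There is a neighbourhood $V$ of $c(v^*)$ with the following property. If $c\in V$ has distinct components and $1\le n\le m$, then there are no $n$ functions, each a non-trivial linear combination of at most $n$ of the $h_k$, that are orthogonal to each other and to $1$ with respect to $\langle\cdot,\cdot\rangle_c$.
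\end{lemma}

\begin{proof}
Otherwise such functions exist for one fixed $n$ along a sequence $c\to c(v^*)$. Each of them is a combination of $h(x_0,\cdot),\dots,h(x_{n-1},\cdot)$ for $n$ distinct components $x_0,\dots,x_{n-1}$ of $c$. Rewrite it as a combination of $h[x_0],\dots,h[x_0,\dots,x_{n-1}]$ and rescale it so that the new coefficient vector has norm one. Along a subsequence, all coefficient vectors converge. By Lemma~\ref{lem:dd}, the limits are $n$ non-zero elements of the $n$-dimensional span of $h^{(0)},\dots,h^{(n-1)}$, and they are orthogonal to each other and to $1$. They form a basis of this span. Hence $h^{(0)}$ is orthogonal to $1$, which contradicts $h^{(0)}>0$.
\end{proof}

\subsection*{Proof of (a) in Theorem~\ref{th:dunnett}}

We claim that, for distinct $i,j,k$, the Taylor series of $\nabla_{ij}c_k$ at $v^*$ is not zero. Given this, the product of the $\nabla_{ij}c_1$ over $2\le i<j$ has a non-zero Taylor series, so it is non-zero at points arbitrarily close to $v^*$. Then $\Gamma_{12},\dots,\Gamma_{1m}$ are pairwise different on some regular set, and (a) follows.

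Suppose that the claim fails for one triple. By symmetry it fails for all. Consider \eqref{eq:second} for the pairs $(1,2)$ and $(3,4)$ at
\[
v(t)=v^*+t(e_1-e_2+e_3-e_4),\qquad t\to0 .
\]
Each $k$ lies outside one of the two pairs, so the right side is $O(|t|^n)$ for every $n$. The permutation that exchanges $1$ with $3$ and $2$ with $4$ fixes $v(t)$, so $u_{12}=u_{34}$ there. Hence the norm of $u_{12}$ is $O(|t|^n)$ for every $n$. The same holds for its terms with $k\ge3$, and therefore for
\begin{align}\label{eq:two}
\sigma_1h_1+\sigma_2h_2=(\sigma_1+\sigma_2)\,h_2+\sigma_1(c_1-c_2)\,h[c_1,c_2],\qquad\sigma_k=\nabla_{12}c_k .
\end{align}
However, $\sigma_1<0<\sigma_2$ at $t=0$ by \eqref{eq:resp}, and $c_1-c_2$ has derivative $\sigma_1-\sigma_2\ne0$ at $t=0$. By Lemma~\ref{lem:dd}, the Gram matrix of $h_2$ and $h[c_1,c_2]$ has a positive definite limit. So the norm of \eqref{eq:two} is at least a positive multiple of $|t|$, a contradiction.\qed

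\subsection*{Proof of (b) and (c) in Theorem~\ref{th:dunnett}}

By \eqref{eq:resp}, $\nabla_{kl}(c_k-c_l)<0$, so the closed set $\{c_k=c_l\}$ has empty interior. We can therefore fix a regular set $U$ on which $c(v)$ lies in $V$ and has distinct components. For $A\subseteq I$ with $|A|\ge2$, $k\in I$ and $j\in A$ define
\[
R_k(A)=\{i\in A:\Gamma_{ki}>\min_{l\in A}\Gamma_{kl}\},\qquad E_j(A)=\{k\in I:j\in R_k(A)\}.
\]
These sets do not depend on $v\in U$, and $j\in E_j(A)$ by \eqref{eq:resp}. For $i,j\in A$, the derivative $\nabla_{ij}c_k$ vanishes on $U$ unless $k\in E_i(A)\cup E_j(A)$. This has the following consequence for every $n\ge1$:
\begin{equation}\label{eq:star}
\text{no $2n$ indices $j\in A$ have pairwise disjoint sets $E_j(A)$ of size at most $n/2$.}
\end{equation}
Otherwise, arrange the indices in $n$ pairs $(i,j)$. Each $u_{ij}$ is a combination of at most $n$ of the $h_k$, and it is non-trivial by \eqref{eq:resp}. For two different pairs and each $k$, one of the two derivatives of $c_k$ vanishes identically on $U$. So the right side of \eqref{eq:second} is zero, which contradicts Lemma~\ref{lem:orth}.

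\emph{An elimination procedure.} Start with $A_0=I$. In step $t$, provided that $|A_{t-1}|\ge2$, choose $k_t$ with $R_{k_t}(A_{t-1})\ne\emptyset$ and put $A_t=A_{t-1}\setminus R_{k_t}(A_{t-1})$. Then $A_t\ne\emptyset$ and $k_t\notin A_t$. Row $k_t$ of $\Gamma$ is constant on $A_t$, so the $k_t$ are distinct. Stop after $s$ steps and choose $r\in A_s$. If $j$ is removed in step $t$, then
\[
\Gamma_{k_{t'}j}=\Gamma_{k_{t'}r}\quad(t'<t),\qquad\Gamma_{k_tj}>\Gamma_{k_tr}.
\]
Hence $(S,r,T)$ is admissible whenever $S$ is a subsequence of $(k_1,\dots,k_s)$ and $T$ is a non-empty set of indices outside $S$, each removed in a step $t$ with $k_t\in S$. We run this procedure in two ways.

\emph{The bound $\lceil m/3\rceil-1$.} If $|A|\ge4$, then \eqref{eq:star} with $n=2$ gives $j\in A$ and $k\ne j$ with $j\in R_k(A)$. Always choose such a $k$, and stop when at most three indices remain. Draw an arrow from $k_t$ to every other index removed in step $t$. Order the removed indices by the time of their removal, with $k_t$ first within step $t$ if it is removed in that step. All arrows point forward in this order, and no index receives two arrows. We obtain a rooted forest on at least $m-3$ indices, with no isolated vertex.

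In a tree with $q\ge2$ vertices, select either the non-root vertices of odd depth or those of even depth, whichever are more numerous. These are at least $\lceil(q-1)/2\rceil\ge q/3$ vertices. Let $T$ be the set of all selected vertices and let $S$ consist of their parents. Then $S\cap T=\emptyset$, the triple is admissible, and $|T|\ge\lceil m/3\rceil-1\ge1$. Lemma~\ref{lem:bump} gives the first bound in (b), and also (c).

\emph{The bound $m-1-4m^{2/3}\ln m$.} Let $a=|A|\ge2$, $R=\max_k|R_k(A)|\ge1$ and $b=\lfloor2mR/a\rfloor\ge2$. Since $\sum_{j\in A}|E_j(A)|\le mR$, at least $a/2$ indices $j\in A$ satisfy $|E_j(A)|\le b$. For such a $j$, the set $E_j(A)$ meets $E_i(A)$ for at most $bR$ indices $i$, including $i=j$. A greedy choice therefore gives at least $a/(2bR)$ of these indices with pairwise disjoint sets. By \eqref{eq:star} with $n=2b$, this number is smaller than $4b$. Thus
\[
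a<8b^2R\le32\,m^2R^3/a^2,\qquad\text{so that}\qquad R>\frac{a}{4m^{2/3}} .
\]
Always choose a $k$ with the largest $R_k(A)$, and stop when one index $r$ remains. Then $1\le m\exp\{-s/(4m^{2/3})\}$, that is, $s\le4m^{2/3}\ln m$. Take $S=(k_1,\dots,k_s)$ and $T=I\setminus(S\cup\{r\})$. If the second bound in (b) is positive, then $T\neq\emptyset$, and Lemma~\ref{lem:bump} gives this bound.\qed

\section{Mathematical results for Algorithm~\ref{alg}}\label{app:algo}

In the next three lemmas, $c$ is the proportional calibration and $w\in\W$. All local levels then lie in $[\alpha/(2m),\alpha]$. We write $v,\kappa,a$ for the weights, factor and levels at $\theta$, and $v',\kappa',a'$ for those at $\theta'$. By (i) and \eqref{eq:own},
\begin{align}\label{eq:slope}
g_i(\theta+te_i)-g_i(\theta)\ge t\qquad\text{for }t\ge0 .
\end{align}

\begin{lemma}\label{lem:stab}
There is a constant $K'=K'(m,\alpha,\Sigma)$ such that, for all $s>0$, $\min_ig_i(\theta)\ge-s$ implies $L_k\le\theta_k+K's$ for all $k$.
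\end{lemma}

\begin{proof}
Since $c\circ w$ is bounded and continuous, Brouwer's theorem gives a $\theta'$ with
\[
\theta'_i=\theta_i+\max\{0,\ 2s+c_i(v)-c_i(w(\theta'))\}\qquad\text{for all }i .
\]
Then $g_i(\theta')\ge g_i(\theta)+2s>0$, so $\theta'\in C$. Let $E=\{i:\theta'_i>\theta_i\}$. For $i\in E$ we have $c_i(v')<c_i(v)+2s$, and hence $a'_i\ge a_i-s$ because $\phi\le1/2$. For $i\notin E$ we have $v'_i\ge v_i$ by (i).

If $\kappa'\le\kappa$, then $\sum_{i\in E}a'_i\le\sum_{i\in E}a_i$, so $a'_i-a_i\le ms$ for $i\in E$. If $\kappa'>\kappa$, then $a'_i\ge a_i-s$ for all $i$. Since $G(a')=G(a)$, the mean value theorem gives $\sum_i\pi_i(a'_i-a_i)=0$ with $\pi_i\in[\pi_*,1]$, where $\pi_*>0$ is the smallest value of a partial derivative of $G$ on $[\alpha/(2m),\alpha]^m$. In both cases, $a'_i-a_i\le ms/\pi_*$ for $i\in E$. The map $a\mapsto z_a$ is decreasing and Lipschitz on $[\alpha/(2m),\alpha]$. Thus $\theta'_i-\theta_i=2s+z_{a_i}-z_{a'_i}\le K's$ for $i\in E$ and a suitable $K'$.
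\end{proof}

\begin{lemma}\label{lem:active}
For each $k$ there is a $\theta\in Q$ with $\theta_k=L_k$ and $g(\theta)\ge0$ at which at least two of the $g_i$ vanish.
\end{lemma}

\begin{proof}
Let $C_0=\{g\ge0\}$. By Lemma~\ref{lem:stab} with $s\to0$, $L_k$ is also the infimum of $\theta_k$ over $C_0$. This set contains the upper corner of $Q$ and lies above the lower corner. Capping a point of $C_0$ at the upper corner does not change $w$ and gives again a point of $C_0$. By compactness, there is a $\theta\in C_0\cap Q$ with $\theta_k=L_k$ that has the smallest sum of components among all points of $C_0$ with this $k$-th component.

Suppose that at most one $g_i(\theta)$ is zero. If none is, we can lower $\theta_k$ within $C_0$, which is impossible. If only $g_i(\theta)=0$ with $i\ne k$, a small increase of $\theta_i$ makes all inequalities strict by \eqref{eq:slope}, and we reach the same contradiction.

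It remains to exclude that only $g_k(\theta)=0$. For $s>0$ consider the simplex of all $u\ge0$ with $u_k=0$ and $\sum_ju_j=s$, and put $f_j(u)=w_j(\theta-u)-w_j(\theta)$. By Kakutani's theorem, the simplex contains a $u$ that is supported on the indices minimizing $f_j(u)$ over $j\ne k$. By (i), $f_j(u)\le0$ for all $j\in I$ outside the support. Since $\sum_{j\in I}f_j(u)=0$, the common value on the support is non-negative. Thus $f_j(u)\ge0$ for all $j\ne k$, and \eqref{eq:own} gives $g_k(\theta-u)\ge0$. For small $s$ the other $g_i$ remain positive. So $\theta-u\in C_0$ has the same $k$-th component and a smaller sum, a contradiction.
\end{proof}

The next proof shows that $c\circ w$, restricted to any two coordinates, is a $P_0$-function in the sense of \citet{more}.

\begin{lemma}\label{lem:pair}
If $\theta$ and $\theta'$ agree outside two coordinates $i$ and $j$, then
\[
\|\theta'-\theta\|\le(1+K)\max_{l\in\{i,j\}}|g_l(\theta')-g_l(\theta)| .
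\]
\end{lemma}

\begin{proof}
We first show that $(\theta'_l-\theta_l)(a'_l-a_l)\le0$ for some $l\in\{i,j\}$. Suppose not. Exchanging $\theta$ and $\theta'$ if necessary, let $\theta'_i>\theta_i$, so that $a'_i>a_i$.

If $\theta'_j<\theta_j$, then $v'_i\le v_i$ and $v'_j\ge v_j$. Now $a'_i>a_i$ forces $\kappa'>\kappa$, while $a'_j<a_j$ forces $\kappa'<\kappa$. If $\theta'_j>\theta_j$, then $v'_l\ge v_l$ for $l\notin\{i,j\}$ and $v'_i+v'_j\le v_i+v_j$. Since $a'_i+a'_j>a_i+a_j$, we get $\kappa'>\kappa$. Then all $m$ levels increase strictly, which contradicts $G(a')=G(a)$.

So the inequality holds for, say, $l=i$. The changes of $\theta_i$ and $c_i$ then do not have opposite signs, and $|\theta'_i-\theta_i|\le|g_i(\theta')-g_i(\theta)|$. Changing first only the $j$-th coordinate and using \eqref{eq:slope}, we also obtain $|\theta'_j-\theta_j|\le|g_j(\theta')-g_j(\theta)|+K|\theta'_i-\theta_i|$.
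\end{proof}

\subsection*{Proof of Theorem~\ref{th:algo}}

A cube that contains the point of Lemma~\ref{lem:active} is never discarded, so $\lambda_k\le L_k$. Lemma~\ref{lem:stab}, applied to the kept centres with $s=K\delta$, gives $L_k\le\lambda_k+(1+KK')\delta\le\lambda_k+\eps$.

After $n$ rounds, the centres lie on a grid with spacing $2\delta$ and $2^n$ points in each direction. Every kept centre has a pair $i\ne j$ with $|g_i|,|g_j|\le K\delta$. Fix this pair and the other $m-2$ coordinates. By Lemma~\ref{lem:pair}, all such centres are within distance $2K(1+K)\delta$ of each other, so there are at most $(K^2+K+1)^2$ of them. Hence at most
\[
\binom m2(K^2+K+1)^2\,2^{n(m-2)}
\]
cubes are kept. Each causes $2^m$ evaluations in the next round. Since $m\ge3$ and the last round has $2^n=O(1/\eps)$, the total is $O(\eps^{-(m-2)})$.\qed

\subsection*{Proof of Proposition~\ref{prop:bonf}}

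Put $P_i=p_i/\alpha$ for the Bonferroni calibration and $P_i=\log(1-p_i)/\log(1-\alpha)$ for the \v{S}id\'ak calibration. In both cases, $P_i$ is smooth with positive derivative and $w_i(\theta)=P_i(\theta_i-g_i(\theta))$. For $\sigma\in[0,1]$, Brouwer's theorem gives a point $\theta^\sigma$ at which all $g_i$ equal $\sigma$. These points are bounded, and $\theta^0\in Q$.

For any $\theta$ let $E=\{i:\theta_i\le\theta^0_i\}$. By (i), lowering coordinates in $E$ or raising coordinates outside $E$ cannot decrease the total weight of $E$. So $\sum_{i\in E}w_i(\theta)\ge\sum_{i\in E}P_i(\theta^0_i)$, with the reverse inequality for the complement. It follows that
\begin{align*}
\sum_{i\in E}|P_i(\theta_i)-P_i(\theta^0_i)|&\le\sum_{i\in E}\{w_i(\theta)-P_i(\theta_i)\},\\
\sum_{i\notin E}|P_i(\theta_i)-P_i(\theta^0_i)|&\le\sum_{i\notin E}\{P_i(\theta_i)-w_i(\theta)\}.
\end{align*}
The first inequality shows that $E=\emptyset$ for $\theta\in C$. Together they give $\|\theta-\theta^0\|\le K''\|g(\theta)\|$ on any bounded set, with $K''$ independent of $w$. Hence $\theta^\sigma\to\theta^0$ as $\sigma\to0$, and $L=\theta^0$. For Bonferroni tests this characterization of $L$ is due to \citet[Theorem~2]{BK}.

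Now run the subdivision of Algorithm~\ref{alg} with a Lipschitz constant $K$ of the present $g$, and keep a cube if $\|g\|\le K\delta$ at its centre. A cube that contains $L$ is always kept, and all kept centres are within $KK''\delta$ of $L$. Each round therefore costs a bounded number of evaluations, and $O(\log(1/\eps))$ rounds suffice.\qed

\end{document}
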